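# Energy barriers of exact $\ell_0$ relaxations: the concavity condition is a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$ Bregman relaxations (B-rex) of Essafri, Calatroni and Soubies are exact under a coordinate-wise concavity condition, and they can remove local minimizers of the $\ell_0$-regularized criterion. We ask how far they can lower its energy barriers, measured above the original values at the endpoints. In dimension $N$, with $\ell_0$ weight $\lambda_0$, the two criteria may differ by order $N\lambda_0$, even at saddle points. We prove that, for convex data terms and under the concavity condition alone, every min-max level over $k$-parameter families drops by $O(k\log(eN/k))\lambda_0$. For mountain passes ($k=1$), and at or above the explicit curvature thresholds for least squares, logistic regression and the Kullback–Leibler divergence, the drop is at most $22\lambda_0$ in every dimension. Deep local minimizers therefore survive with almost their full depth. The thresholds are sharp. For each of the three data terms we construct instances where a B-rex whose curvature is a fraction $\varepsilon\le 1/5$ below the threshold is exact and has a single critical point, while every B-rex satisfying the concavity condition keeps a barrier of height $\varepsilon N\lambda_0/20$.

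**Keywords:** $\ell_0$ regularization, exact relaxations, mountain passes, Morse index, randomized rounding.

## 1 Introduction

Continuous relaxations of sparse problems are used because their landscape should be easier to explore. The gain is usually measured by the local minimizers that disappear. A descent method, however, is also held back by the barriers around those that remain. This paper bounds how much an exact relaxation can do about these barriers.

We use the setting of [1]. With $\mathcal C=\mathbb R$ or $\mathcal C=\mathbb R_{\ge0}$, the criterion to minimize over $\mathcal C^N$ is
$$J_0(\mathbf x)=H(\mathbf x)+\lambda_0\|\mathbf x\|_0,\qquad H(\mathbf x)=F_{\mathbf y}(\mathbf A\mathbf x)+\frac{\lambda_2}{2}\|\mathbf x\|^2,\tag{1}$$
where $\mathbf A\in\mathbb R^{M\times N}$, $\lambda_0>0$ and $\lambda_2\ge0$. The following assumption holds throughout.

**Assumption 1.** On $\mathbf A\mathcal C^N$, the function $F_{\mathbf y}$ is convex, continuous and bounded from below. Either it is coercive there, or $\lambda_2>0$.

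The main examples are $F_{\mathbf y}(\mathbf z)=\sum_m f(z_m;y_m)$ with $f$ as below. The number $L_n$, which we take to be positive, bounds $\partial_n^2H$ on $\mathcal C^N$.

| Data term | $f(z;y)$ | $\mathcal C$ | $L_n-\lambda_2$ |
|---|---|---|---|
| Least squares (LS) | $\frac12(z-y)^2$ | $\mathbb R$ | $\sum_m a_{mn}^2$ |
| Logistic regression (LR) | $\log(1+e^z)-yz$ | $\mathbb R$ | $\frac14\sum_m a_{mn}^2$ |
| Kullback–Leibler (KL), $\mathbf A,\mathbf y\ge0$, $b>0$ | $z+b-y\log(z+b)$ | $\mathbb R_{\ge0}$ | $b^{-2}\sum_m a_{mn}^2y_m$ |

In [1], the $\ell_0$ term is replaced by a B-rex $B_\Psi$, built from convex generators $\psi_n$. The relaxation $J_\Psi=H+B_\Psi$ is *exact* if it has the same global minimizers as $J_0$ and creates no local minimizer. Exactness follows from a concavity condition (CC), recalled in Section 2 [1, Theorem 9]. An explicit sufficient condition for (CC) is that $\psi_n''$ exceed $L_n$.

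**Related works.** For LS, the CEL0 penalty [2] is the lower limit of a class of exact penalties [3] and is a quadratic envelope [4]. B-rex extends it to other data terms. It has since been tightened for KL [5], adapted to box constraints [6] and used to follow the $\ell_0$-path [7]. The landscape results of [8, 9] isolate sparse critical points under restricted convexity assumptions. Bad local minimizers of separable penalties are constructed in [10], and barriers between supports are found for Gaussian designs in [11].

The closest viewpoint is that of Lämmel and Shikhman [12, 13], who develop Morse theory for cardinality-constrained problems and their continuous reformulation. To our knowledge, the min-max levels of $J_0$ have not been compared with those of CEL0 or B-rex.

Our proofs borrow several ideas. Differentiating a min-max level along a family of functionals is familiar from Struwe [14]. An intermediate step uses the capped-$\ell_1$ penalty, whose minimizers are studied in [15]. Our rounding process is a Föllmer process [16] with Poisson jumps, as in [17], and is related to the hypercube processes of [18, 19]. Its analysis is modelled on the bound of transport cost by a negative Sobolev norm [20].

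**Contributions and outline.** Section 2 defines the amount by which a relaxation lowers a barrier. Its trivial upper bound is $N\lambda_0$. Section 3 gives two much smaller bounds, neither of which assumes anything about the conditioning of $\mathbf A$.

- Theorem 1 uses (CC) alone and covers min-max levels of every order. For mountain passes it gives $(2+\log N)\lambda_0$.
- Theorem 2 is a dimension-free bound for mountain passes, under a bound on the coordinate-wise curvature of $H$. It gives $22\lambda_0$ whenever $\psi_n''\ge L_n$, including at equality.

These results limit what can be gained by exploiting (CC) more tightly, a direction proposed in [1]. In Section 4, Theorem 3 shows that just below the threshold an exact B-rex can erase barriers of order $N\lambda_0$. The longer proofs are in the appendices.

**Notations.**

- $[N]=\{1,\dots,N\}$, $\sigma(\mathbf x)$ is the support of $\mathbf x$, and $\sharp$ denotes cardinality.
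- $\mathbf e_n$ is the $n$th basis vector and $\mathbf x^{(n)}=\mathbf x-x_n\mathbf e_n$.
- $S+n=S\cup\{n\}$ and $S-n=S\setminus\{n\}$.
- $\mathbb D^k$ is the closed unit ball of $\mathbb R^k$.

When $\mathcal C=\mathbb R_{\ge0}$, conditions on penalties at negative arguments are to be ignored.

## 2 On the barriers of $J_0$ and its relaxations

### 2.1 Penalties

We call $\Phi(\mathbf x)=\sum_n\phi_n(x_n)$ a *folded concave penalty* if each $\phi_n:\mathcal C\to[0,\lambda_0]$ is continuous, vanishes at $0$, is strictly concave on $[\alpha_n^-,0]$ and on $[0,\alpha_n^+]$, and equals $\lambda_0$ outside $(\alpha_n^-,\alpha_n^+)$, for some $\alpha_n^-<0<\alpha_n^+$. With $J_\Phi=H+\Phi$, the concavity condition is
$$t\mapsto J_\Phi(\mathbf x^{(n)}+t\mathbf e_n)\ \text{ is concave on }[\alpha_n^-,0]\text{ and on }[0,\alpha_n^+],\quad\text{for all }n,\mathbf x.\tag{CC}$$
Strict concavity is required in [1]. We allow the limiting case too.

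Every B-rex is a folded concave penalty. For $x\ge0$, the formula of [1, Proposition 5] can be written
$$\phi_n(x)=\int_0^{\alpha_n^+}\min(t,x)\,\psi_n''(t)\,dt,\qquad\int_0^{\alpha_n^+}t\,\psi_n''(t)\,dt=\lambda_0,$$
and similarly for $x\le0$. The B-rex is *quadratic with curvatures* $\gamma_n$ if $\psi_n''\equiv\gamma_n$.

We will use the following comparison. Let $\kappa,\tilde\kappa\ge0$ satisfy $\int_0^\infty t\kappa=\int_0^\infty t\tilde\kappa=\lambda_0$. Suppose that $\kappa-\tilde\kappa$ is non-negative up to some point and non-positive afterwards. Since $\min(1,x/t)$ is non-increasing in $t$,
$$\int_0^\infty\min(t,x)\kappa(t)\,dt\ \ge\ \int_0^\infty\min(t,x)\tilde\kappa(t)\,dt.\tag{2}$$

**Lemma 1.** *Under (CC), every $\mathbf x$ can be joined to a point $\tilde{\mathbf x}$ with no coordinate in $(\alpha_n^-,0)\cup(0,\alpha_n^+)$ by a path along which $J_\Phi$ is non-increasing and $J_0\le J_0(\mathbf x)+\lambda_0$. In particular, $J_0(\tilde{\mathbf x})=J_\Phi(\tilde{\mathbf x})\le J_\Phi(\mathbf x)$.*

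*Proof.* Treat the coordinates lying in these intervals one at a time. By concavity, each can be moved to an end of its interval without increasing $J_\Phi$. In the sum $J_0-J_\Phi=\sum_{n\in\sigma(\cdot)}(\lambda_0-\phi_n)$, treated coordinates contribute nothing, untreated ones keep their contribution, and the moving one contributes at most $\lambda_0$. ∎

### 2.2 Min-max levels

**Definition 1.** Let $k\in[N]$ and let $\pi_0:\partial\mathbb D^k\to\mathcal C^N$ be continuous. A *filling* is a continuous extension $\pi:\mathbb D^k\to\mathcal C^N$. The *min-max level* of a function $J$ is $\inf_\pi\sup J\circ\pi$. We denote it by $c_0(\pi_0)$ for $J_0$ and by $c_\Phi(\pi_0)$ for $J_\Phi$. The *barrier reduction* is
$$\Delta_\Phi(\pi_0)=c_0(\pi_0)-\max\{c_\Phi(\pi_0),\ \sup J_0\circ\pi_0\}.$$

For $k=1$, the map $\pi_0$ is a pair $(\mathbf u,\mathbf u')$, fillings are paths, and the min-max level is the mountain-pass level. If $J_\Phi=J_0$ at both points, then $\Delta_\Phi=c_0-c_\Phi$. This is the case for local minimizers of $J_\Phi$ under the strict form of (CC).

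## 3 Limits on barrier reduction

### 3.1 Under the concavity condition alone

**Theorem 1.** *Let $\Phi$ be a folded concave penalty satisfying (CC). For all $k\in[N]$ and all $\pi_0$,*
$$\Delta_\Phi(\pi_0)\le\Big(2k-1+\theta k\log\frac{eN}{k}\Big)\lambda_0,$$
*with $\theta=1$. For a quadratic B-rex, one can take $\theta=1/4$.*

*Proof.* See Appendix A. ∎

The proof deforms $\Phi$ into the $\ell_0$ penalty. Once the penalty is more concave than (CC) requires, a trace inequality shows that a saddle point of low index has few coordinates in the region being deformed.

For $N=1500$, the largest size tested in [1], mountain passes drop by less than $9.4\lambda_0$, whatever the generators. For quadratic generators they drop by less than $3.1\lambda_0$.

### 3.2 A dimension-free bound

**Assumption 2.** The function $H$ extends to a convex $C^2$ function on $\mathbb R^N$. For each $n$ there is a continuous non-increasing function $\kappa_n:[0,\infty)\to(0,\infty)$ such that $\partial_n^2H(\mathbf x)\le\kappa_n(|x_n|)$ on $\mathcal C^N$ and $\partial_n^2H\le\kappa_n(0)$ on $\mathbb R^N$. Moreover, $\int_0^{\alpha_n}t\kappa_n(t)\,dt=\lambda_0$ for some $\alpha_n$.

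Under this assumption, set
$$B_\kappa(\mathbf x)=\sum_n\int_0^{\alpha_n}\min(t,|x_n|)\kappa_n(t)\,dt,\qquad\omega=\max_n\ \alpha_n\sqrt{\frac{\kappa_n(0)}{2\lambda_0}}\ \ge1 .$$
The penalty $B_\kappa$ is a B-rex and satisfies (CC).

**Theorem 2.** *Under Assumption 2, let $\Phi$ be any function with $B_\kappa\le\Phi\le\lambda_0\|\cdot\|_0$. For all $\mathbf u,\mathbf u'\in\mathcal C^N$,*
$$\Delta_\Phi(\mathbf u,\mathbf u')\le(30\omega-8)\lambda_0 .$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *For LS, LR and KL, let $\Phi$ be a B-rex with $\psi_n''\ge L_n$ on $(\alpha_n^-,\alpha_n^+)\setminus\{0\}$ for all $n$. Then $\Delta_\Phi(\mathbf u,\mathbf u')\le22\lambda_0$ for all $\mathbf u,\mathbf u'$.*

*Proof.* Assumption 2 holds with $\kappa_n\equiv L_n$, so that $\omega=1$. For KL, we extend $f(\cdot;y)$ to $z<0$ by its second-order Taylor polynomial at $0$. Inequality (2) gives $\Phi\ge B_\kappa$. ∎

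This covers all the explicit exactness conditions tabulated in [1], for power, Shannon and KL generators.

**Remark 1.** For KL one may also take $\kappa_n(t)=\partial_n^2H(t\mathbf e_n)$, since $\partial_n^2H$ is non-increasing in every coordinate. By (2), Theorem 2 then applies to every B-rex satisfying (CC), such as those of [5]. In this case $\omega$ is the largest factor by which $B_\kappa$ widens the interval $[0,\alpha_n^+]$ of the quadratic B-rex with curvatures $L_n$.

### 3.3 Consequences for minimizers and algorithms

The *depth* of a non-global local minimizer $\mathbf u$ of $J$ is the infimum of the mountain-pass levels from $\mathbf u$ to points of lower value, minus $J(\mathbf u)$.

**Corollary 2.** *Let $\Phi$ be a folded concave penalty satisfying (CC), and let $\Delta$ bound $\Delta_\Phi$ on all pairs of points.*

1. *A non-global local minimizer $\mathbf u$ of $J_0$ of depth $D>\Delta$ is a local minimizer of $J_\Phi$ of depth between $D-\Delta$ and $D$.*
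2. *Let $\nabla H$ be $L$-Lipschitz on $\mathcal C^N$. Suppose that the proximal gradient algorithm for $J_\Phi$, started at $\mathbf x^0$ with steps at most $1/L$, converges to a point $\hat{\mathbf x}$ at which $J_\Phi=J_0$. Then $c_0(\mathbf x^0,\hat{\mathbf x})\le J_0(\mathbf x^0)+\Delta+\lambda_0$.*

*Proof.* 1. Let $J_\Phi(\mathbf x)<J_0(\mathbf u)$, and take $\tilde{\mathbf x}$ from Lemma 1. Then $J_0(\tilde{\mathbf x})<J_0(\mathbf u)$, so
$$J_0(\mathbf u)+D\le c_0(\mathbf u,\tilde{\mathbf x})\le\max\{J_0(\mathbf u),c_\Phi(\mathbf u,\mathbf x)\}+\Delta .$$
Hence $c_\Phi(\mathbf u,\mathbf x)\ge J_0(\mathbf u)+D-\Delta>J_\Phi(\mathbf u)$. By continuity, some neighbourhood of $\mathbf u$ contains no such $\mathbf x$. So $J_\Phi(\mathbf u)=J_0(\mathbf u)$, and $\mathbf u$ is a local minimizer of $J_\Phi$ of depth at least $D-\Delta$. The upper bound follows from $J_\Phi\le J_0$.

2. Step $j$ minimizes a majorant $\sum_n(q_n+\phi_n)(x_n)$ of $J_\Phi$ that is tight at $\mathbf x^j$, where each $q_n$ is convex. Go from $\mathbf x^j$ to $\mathbf x^{j+1}$ one coordinate at a time. At both ends of the $n$th move, and hence all along it, $q_n\le(q_n+\phi_n)(x_n^j)$. So $J_\Phi\le J_\Phi(\mathbf x^j)+\lambda_0$ on this path. The values $J_\Phi(\mathbf x^j)$ do not increase. Therefore $c_\Phi(\mathbf x^0,\hat{\mathbf x})\le J_0(\mathbf x^0)+\lambda_0$ and $J_0(\hat{\mathbf x})\le J_0(\mathbf x^0)$, which gives the claim. ∎

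## 4 On the sharpness of the threshold

The next result shows that these limits come from (CC) and not from exactness itself.

**Theorem 3.** *Let $N$ be even and $0<\varepsilon\le1/5$. For each of LS, LR and KL, there are an instance of (1) with a unique global minimizer $\hat{\mathbf x}$, and a point $\mathbf u$, with the following properties.*

1. *The quadratic B-rex $\Phi_\varepsilon$ with curvatures $(1-\varepsilon)L_n$ gives an exact relaxation whose only critical point is $\hat{\mathbf x}$. Moreover, $c_{\Phi_\varepsilon}(\mathbf u,\hat{\mathbf x})\le J_0(\mathbf u)$.*
2. *Every B-rex $\Phi$ satisfying (CC) has $c_\Phi(\mathbf u,\hat{\mathbf x})\ge J_0(\mathbf u)+\varepsilon N\lambda_0/20$.*

*In particular, $\Delta_{\Phi_\varepsilon}(\mathbf u,\hat{\mathbf x})\ge\varepsilon N\lambda_0/20$. Conversely, on every instance with one of these data terms, $\Delta_{\Phi_\varepsilon}\le(22+\varepsilon N)\lambda_0$ for all pairs of points.*

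*Proof.* See Appendix C. ∎

The instances have $M>N$, and for KL they use a large background $b$. In the LS instance, CEL0 has a saddle point with a single direction of negative curvature at which $J_0-J_\Phi=5N\lambda_0/16$. Theorem 2 therefore cannot be obtained by comparing the two criteria at such saddle points.

**Example 1.** The constant $22$ cannot be replaced by anything smaller than $4/3$. Take $\lambda_0=1/2$, $r<1$ close to $1$, and the LS term which, up to a constant, is
$$H(\mathbf x)=\tfrac12(x_1^2+x_2^2)-rx_1x_2-\tfrac23(x_1+x_2).$$
Let $\Phi$ be the quadratic B-rex with curvatures $1$, and let $\hat{\mathbf x}$ minimize $H$. Then $J_0(\hat{\mathbf x})<J_0(\mathbf 0)=0$.

On the diagonal, $J_\Phi(t,t)=\frac23t-rt^2$ for $0\le t\le1$, and $J_\Phi$ then decreases until $\hat{\mathbf x}$. So $c_\Phi(\mathbf 0,\hat{\mathbf x})\le1/(9r)$. Every path from $\mathbf 0$ to $\hat{\mathbf x}$ has a last point on the axes, where $H\ge-2/9$. After that point both coordinates are non-zero, so $c_0(\mathbf 0,\hat{\mathbf x})\ge7/9$. The difference of the two bounds tends to $\frac43\lambda_0$ as $r\to1$.

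## 5 Conclusions and outlook

Under the concavity condition, a B-rex removes only shallow local minimizers and leaves high barriers almost unchanged, whichever generators are chosen. To remove barriers of order $N\lambda_0$, a B-rex must violate the condition. Theorem 3 shows that on some instances it can do so and remain exact.

We do not know whether the logarithm in Theorem 1, or the factor $\omega$ in Theorem 2, is necessary. The best constant in Corollary 1 lies between $4/3$ and $22$.

## Appendix A. Proof of Theorem 1

Fix $c>\max\{c_\Phi(\pi_0),\sup J_0\circ\pi_0\}$ and a filling $\pi$ with $J_\Phi\circ\pi<c$. Let $\Delta$ be the claimed bound. We show that $c_0(\pi_0)\le c+\Delta$.

**Reductions.** If $\mathcal C=\mathbb R_{\ge0}$, compose all functions with $\mathbf x\mapsto(|x_n|)_n$. This map folds fillings in $\mathbb R^N$ back into $\mathcal C^N$, so the levels are unchanged.

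Next, add $\sum_n(|x_n|-R)_+^2$ to $H$, where $R$ exceeds all the $|\alpha_n^\pm|$ and the absolute values of all coordinates of $\pi$. This preserves (CC) and the values on $\pi$, and can only increase $c_0$. We may thus assume that $H$ is continuous on $\mathbb R^N$, is convex on each orthant, and grows at least quadratically.

**Deforming the penalty.** Fix $0<\delta<\min_n|\alpha_n^\pm|$. We describe the deformation on the positive half-line and omit the index $n$. The negative half-line is treated in the same way. For $\tau\in[1,3]$, put $s=\min(\tau,2)$ and
$$u_\tau(t)=s\phi(t)+(\tau-s)\lambda_0\min(1,t/\delta),\qquad\xi_\tau=\max_{0<t\le\alpha^+}\frac{u_\tau(t)-\lambda_0}{t}.$$
By strict concavity, the maximum is attained at a single point $a_\tau$, which is continuous in $\tau$. Define $\phi_\tau(t)=u_\tau(t)-\xi_\tau t$ on $[0,a_\tau]$, and $\phi_\tau=\lambda_0$ beyond $a_\tau$. Then $0\le\phi_\tau\le\lambda_0$, and $\phi_\tau=\phi$ at $\tau=1$. Also $a_3\le\delta$, because $\phi(t)/t$ is decreasing.

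For $\tau\ne2$, the envelope theorem gives $\partial_\tau\xi_\tau=(\partial_\tau u_\tau)(a_\tau)/a_\tau$. Hence
$$\partial_\tau\phi_\tau(t)=(\partial_\tau u_\tau)(t)-\frac{t}{a_\tau}(\partial_\tau u_\tau)(a_\tau)\quad\text{on }[0,a_\tau],$$
and this derivative is zero beyond $a_\tau$. It is uniformly continuous in $(\tau,t)$ on each of the ranges $\tau<2$ and $\tau>2$, and it vanishes at $t=0$ and $t=a_\tau$.

For $\tau>2$, the derivative is at most $\lambda_0$. For $\tau<2$, it equals $(\phi_\tau(t)-\lambda_0t/a_\tau)/s\le\theta\lambda_0/s$. In the quadratic case this uses $\phi_\tau(t)=\lambda_0(2z-z^2)$ with $z=t/a_\tau$.

**Smoothing.** Convolve $H+\sum_n\phi_{n,\tau}$ in each coordinate with a smooth probability density that is positive exactly on $(-\epsilon,\epsilon)$. Then add a linear form of norm at most $\epsilon$, and call the result $G_\tau$. By the theorems of Sard and Fubini, we can choose the form so that $G_\tau$ has only non-degenerate critical points for almost every $\tau$.

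The sublevel sets of $G_\tau$ are bounded uniformly in $\tau$, $\delta$ and $\epsilon\le1$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $\tau$.

**Counting coordinates at a saddle point.** Let $\mathbf x$ be a non-degenerate critical point of $G_\tau$ of index at most $k$. Let $T$ be the set of $n$ such that $[x_n-\epsilon,x_n+\epsilon]$ lies in $(0,a_{n,\tau})$ or in its negative counterpart.

The $T\times T$ block of $\nabla^2G_\tau(\mathbf x)$ is $\mathbf K-\mathbf D$. Here $\mathbf K\succeq0$ comes from $H$, and the diagonal matrix $\mathbf D\succ0$ comes from the penalty. By (CC), the function $H+\phi_{n,\tau}/s$ is concave in $x_n$ on the relevant interval, so $K_{nn}\le D_{nn}/s$.

The positive semidefinite matrix $\mathbf D^{-1/2}\mathbf K\mathbf D^{-1/2}$ therefore has trace at most $\sharp T/s$. By the bound on the index, at least $\sharp T-k$ of its eigenvalues exceed $1$. It follows that
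$$\sharp T\,(1-1/s)<k .$$
Coordinates outside $T$ contribute $o(1)$ to $\partial_\tau G_\tau$. Thus
$$\partial_\tau G_\tau(\mathbf x)\le o(1)+\begin{cases}\theta\lambda_0\min\{N,\ k/(\tau-1)\},&1<\tau<2,\\(2k-1)\lambda_0,&2<\tau<3.\end{cases}\tag{3}$$

**Following the level.** Let $m(\tau)$ be the min-max level of $G_\tau$. It is Lipschitz in $\tau$. For small $\epsilon$, we have $m(1)<c$ and $G_\tau\circ\pi_0<c$ for all $\tau$.

Suppose that $m(\tau)>c$ and that $G_\tau$ has only non-degenerate critical points. By Morse theory [21, §3], crossing a level attaches to the sublevel set one cell for each critical point at that level, of dimension equal to its index. If no cell attached at level $m(\tau)$ had dimension at most $k$, a nearly optimal filling could be pushed below $m(\tau)$ with its boundary fixed. So $m(\tau)$ is the value of $G_\tau$ at a critical point of index at most $k$.

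For nearby parameters, the critical points near this level lie on finitely many $C^1$ branches of non-degenerate critical points, and the same conclusion holds. One branch realizes $m$ along a sequence of parameters tending to $\tau$. Hence $m'(\tau)$, when it exists, equals $\partial_\tau G_\tau(\mathbf x)$ at a critical point of index at most $k$.

So (3) bounds the derivative of $\max\{m,c\}$ almost everywhere. Since $\int_0^1\min\{N,k/w\}\,dw=k\log(eN/k)$, we obtain $m(3)\le c+\Delta+o(1)$.

**Returning to $J_0$.** Letting $\epsilon\to0$ shows that the min-max level of $H+\sum_n\phi_{n,3}$ is at most $c+\Delta$. Its nearly optimal fillings lie in a compact set that does not depend on $\delta$.

Apply soft thresholding at level $\delta$ to such a filling. A coordinate stays non-zero only if its penalty was $\lambda_0$, and the change in $H$ tends to zero uniformly as $\delta\to0$. Restore the boundary values with a collar on which $\pi_0$ is thresholded at levels decreasing from $\delta$ to $0$. On the collar, $J_0$ exceeds $c$ by at most the same change in $H$. Letting $\delta\to0$ gives $c_0(\pi_0)\le c+\Delta$. ∎

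## Appendix B. Proof of Theorem 2

A high barrier of $J_0$ yields a family of costly supports that separates the two endpoints (B.1). On any path, we find a point whose independent rounding is close, in a weak norm, to a distribution on this family (B.2). We then round that point to this distribution at bounded cost (B.3).

In this appendix, $J_\kappa=H+B_\kappa$, $L_n=\kappa_n(0)$ and $\ell_n=\sqrt{2\lambda_0L_n}$.

### B.1 Barriers between supports

For $S\subseteq[N]$ and $q>0$, define
$$E(S)=\lambda_0\sharp S+\min_{\mathbf x\in\mathcal C^N,\ \sigma(\mathbf x)\subseteq S}H(\mathbf x),$$
$$V_q(S)=\min_{\mathcal C^N}P_S,\qquad P_S(\mathbf x)=H(\mathbf x)+\lambda_0\sharp S+q\sum_{n\notin S}\ell_n|x_n| .$$
The minima exist by Assumption 1. When $\lambda_2=0$, the objectives are coercive functions of $(\mathbf A\mathbf x,\mathbf x_{S^c})$, which ranges over a closed polyhedral cone. Note that $V_q\le E$ and $V_q(S+n)\le V_q(S)+\lambda_0$.

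Fix $U,U'\subseteq[N]$. A *walk* is a finite sequence of sets from $U$ to $U'$ in which consecutive sets differ by at most one element. For a set function $V$, let $\operatorname{mm}(V)$ be the minimum over walks of the largest value of $V$ on the walk.

**Lemma 2.** $\operatorname{mm}(E)=\max\{E(U),E(U'),\operatorname{mm}(V_2)\}$.

*Proof.* The function $\beta(q)=\max\{E(U),E(U'),\operatorname{mm}(V_q)\}$ is continuous, since each $V_q(S)$ is concave in $q$. For large $q$, the minimizers defining $E$ satisfy the optimality conditions for $P_S$. Then $V_q=E$ and $\beta(q)=\operatorname{mm}(E)$. It suffices to show that, for $q>2$, the number $\beta(q)$ is one of the finitely many values of $E$. This makes $\beta$ constant on $[2,\infty)$.

We may assume $\beta(q)>\max\{E(U),E(U')\}$. Take an optimal walk for $V_q$ with the fewest visits to the level $\beta(q)$. Let $S$ be a set visited at that level, and let $\mathbf x$ minimize $P_S$. If $\sigma(\mathbf x)\subseteq S$, then $\beta(q)=E(S)$ and we are done.

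Otherwise, $x_n\ne0$ for some $n\notin S$. Say $x_n>0$, the other case being symmetric. Then $\partial_nH(\mathbf x)=-q\ell_n$.

Whenever $\mathbf x'$ minimizes $P_{S'}$, with $n\notin S'$ and $\partial_nH(\mathbf x')\le-r\ell_n<0$, evaluating $P_{S'+n}$ at $\mathbf x'+(r\ell_n/L_n)\mathbf e_n$ gives
$$V_q(S'+n)\le V_q(S')+(1-r^2)\lambda_0.\tag{4}$$
In particular, $V_q(S+n)<V_q(S)-\lambda_0$. We claim that $V_q(S'+n)<V_q(S)$ for both neighbours $S'$ of $S$ in the walk. If $S'\supseteq S$, this follows from $V_q(S'+n)\le V_q(S+n)+\lambda_0$.

If $S'=S-j$, let $\mathbf x'$ minimize $P_{S'}$, and put
$$D(\mathbf z)=H(\mathbf z)-H(\mathbf x)-\langle\nabla H(\mathbf x),\mathbf z-\mathbf x\rangle .$$
The optimality of $\mathbf x$ and the inequality $V_q(S')\le V_q(S)$ give $D(\mathbf x')\le P_S(\mathbf x')-P_S(\mathbf x)\le\lambda_0$. Since $D\ge0$ and $\partial_n^2D\le L_n$ on $\mathbb R^N$, we have $|\partial_nD(\mathbf x')|\le\sqrt{2L_nD(\mathbf x')}\le\ell_n$. So (4) applies with $r=q-1>1$, and the claim follows.

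Let $S',S''$ be the two neighbours of $S$. Replacing $S$ by the three sets $S'+n$, $S+n$, $S''+n$ removes one visit to the top level. This contradicts the choice of the walk. ∎

### B.2 A distribution on a separating family

For $\mathbf p\in[0,1]^N$, let $\mu_{\mathbf p}$ be the law of a random set containing each $n$ independently with probability $p_n$. Write $\mathbb E_{\mathbf p}$ for its expectation, and let $I=\{n:0<p_n<1\}$. The functions
$$\chi_\Omega(S)=\prod_{n\in\Omega}\frac{1_{n\in S}-p_n}{\sqrt{p_n(1-p_n)}},\qquad\Omega\subseteq I,$$
form an orthonormal basis of $L^2(\mu_{\mathbf p})$. In this space they are eigenfunctions, with eigenvalues $\sharp\Omega$, of
$$\mathcal Lf(S)=\sum_{n\in[N]}\big[f(S)-p_nf(S+n)-(1-p_n)f(S-n)\big].$$
Consequently,
$$\mathbb E_{\mathbf p}[f\mathcal Lf]=\sum_np_n(1-p_n)\,\mathbb E_{\mathbf p}\big(f(S+n)-f(S-n)\big)^2\ \ge\ \operatorname{Var}_{\mathbf p}f.\tag{5}$$
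Define
$$\|g\|_{-}^2=\mathbb E_{\mathbf p}\big[g\,(1+\mathcal L)^{-1}g\big]=\sum_{\Omega\subseteq I}\frac{(\mathbb E_{\mathbf p}[g\chi_\Omega])^2}{1+\sharp\Omega}.$$

**Lemma 3.** *Let $\mathcal W$ be a family of sets that meets every walk and contains neither $U$ nor $U'$. On every path in $[0,1]^N$ from the indicator vector of $U$ to that of $U'$, there are a point $\mathbf p$ and a function $g\ge0$, vanishing outside $\mathcal W$, with $\mathbb E_{\mathbf p}g=1$ and $\|g\|_-^2\le2$.*

*Proof.* For each $\mathbf p$, let $f$ solve
$$f=1\ \text{ on }\mathcal W,\qquad f+\mathcal Lf=0\ \text{ outside }\mathcal W.$$
The second equation says that $f(S)$ is $N/(N+1)$ times an average of values of $f$. By contraction, the solution is unique, takes values in $[0,1]$ and is continuous in $\mathbf p$. The function $f+\mathcal Lf$ is non-negative and vanishes outside $\mathcal W$.

Put $w=1-f$ on the sets that can be reached from $U$ without meeting $\mathcal W$, and $w=f-1$ elsewhere. Then $\mathbb E_{\mathbf p}w\ge0$ at the start of the path and $\mathbb E_{\mathbf p}w\le0$ at its end. Choose $\mathbf p$ on the path with $\mathbb E_{\mathbf p}w=0$.

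Between adjacent sets, the increments of $w$ and $f$ have the same absolute value. Using (5) for $w$,
$$\mathbb E_{\mathbf p}f=\mathbb E_{\mathbf p}[f+\mathcal Lf]=\mathbb E_{\mathbf p}[f(f+\mathcal Lf)]\ge\mathbb E_{\mathbf p}[f^2+(1-f)^2]\ge\tfrac12 .$$
Take $g=(f+\mathcal Lf)/\mathbb E_{\mathbf p}f$. Then $\|g\|_-^2=\mathbb E_{\mathbf p}[gf]/\mathbb E_{\mathbf p}f=1/\mathbb E_{\mathbf p}f\le2$. ∎

### B.3 Rounding to a prescribed distribution

**Lemma 4.** *Let $\mathbf x\in\mathcal C^N$ and $p_n=\min(1,|x_n|/\alpha_n)$. If $g\ge0$, $\mathbb E_{\mathbf p}g=1$ and $\|g\|_-^2\le2$, then*
$$\mathbb E_{\mathbf p}[gV_2]\le J_\kappa(\mathbf x)+(30\omega-9)\lambda_0 .$$

*Proof.* Replacing $g$ by $(1-\delta)g+\delta$ does not increase its norm, so we may assume $g>0$. Throughout the proof, $n$ ranges over $I$. Let $I_1=\{j:p_j=1\}$.

**Step 1: a deletion process.** Under a probability $\mathsf P$, take independent times $T_n$ with $\mathsf P(T_n>t)=\min(1,p_n/t)$. Set $S_t=I_1\cup\{n:T_n>t\}$ for $t\in[0,1]$, with natural filtration $\mathcal F_t$. The element $n$ is deleted at rate $r_n(t)=1_{t>p_n}/t$, and $S_1$ has law $\mu_{\mathbf p}$.

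Let $h_t(S)$ be the mean of $g$ when each $n\in S\cap I$ is kept independently with probability $\max(p_n,t)$. Then $g_t:=h_t(S_t)=\mathbb E_{\mathsf P}[g(S_1)\mid\mathcal F_t]$.

Let $\mathsf Q=g(S_1)\mathsf P$. Under this Doob transform, $S_1$ has law $g\mu_{\mathbf p}$, and $n\in S_t$ is deleted at the bounded rate $r_n\rho_n$, where
$$\rho_n(t)=h_t(S_t-n)/h_t(S_t).$$
Write $Y_n=1_{n\in S_1}$ and $M_n(t)=\mathbb E_{\mathsf Q}[Y_n\mid\mathcal F_t]$. For $t\ge p_n$, Bayes' rule gives
$$M_n(t)=1_{n\in S_t}\big[1-(1-t)\rho_n(t)\big].\tag{6}$$
In particular, $(1-t)\rho_n\le1$ when $n\in S_t$ and $t\ge p_n$.

**Step 2: a bound on the change of rates.** Define
$$\mathcal I_n=\int_0^1(1-t)\,\mathbb E_{\mathsf Q}\big[1_{n\in S_t}\,r_n(\rho_n-1)^2\big]\,dt .$$
We show that $\sum_n\mathcal I_n\le3$. Write $\langle\,\cdot\,\rangle=\int_0^1\mathbb E_{\mathsf P}[\,\cdot\,]\,dt$ and $R_t=(1-t)\sum_{n\in S_t}r_n(\rho_n-1)^2$. Then $\sum_n\mathcal I_n=\langle g_tR_t\rangle$.

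Under $\mathsf P$, the variables $\mathbb E_{\mathsf P}[\chi_{\{n\}}(S_1)\mid\mathcal F_t]$ are independent and centred, with variances $(t-p_n)_+/(1-p_n)\le t$. Expanding $g$ in the basis $\chi_\Omega$ gives $\langle g_t^2\rangle\le\|g\|_-^2\le2$. Hölder's inequality $1=\langle g_t\rangle\le\langle g_t^2\rangle^{1/3}\langle\sqrt{g_t}\rangle^{2/3}$ then gives $\langle\sqrt{g_t}\rangle\ge2^{-1/2}$.

The $\mathsf P$-martingale $g_t$ starts at $1$ and is multiplied by $\rho_n$ when $n$ is deleted. Hence
$$\frac{d}{dt}\mathbb E_{\mathsf P}g_t^2=\mathbb E_{\mathsf P}\Big[g_t^2\sum_{n\in S_t}r_n(\rho_n-1)^2\Big],\qquad\frac{d}{dt}\mathbb E_{\mathsf P}\sqrt{g_t}=-\frac12\mathbb E_{\mathsf P}\Big[\sqrt{g_t}\sum_{n\in S_t}r_n(\sqrt{\rho_n}-1)^2\Big].$$
Integrating the first identity against $1-t$ gives $\langle g_t^2R_t\rangle=\langle g_t^2\rangle-1\le1$.

By (6), we have $(1-t)(\sqrt{\rho_n}+1)^2\le2(2-t)$ in every non-zero term of $R_t$. The second identity and an integration by parts give
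$$\langle\sqrt{g_t}R_t\rangle\le-4\int_0^1(2-t)\,\frac{d}{dt}\mathbb E_{\mathsf P}\sqrt{g_t}\ dt\le8-4\langle\sqrt{g_t}\rangle\le8-2\sqrt2<3^{3/2}.$$
By Hölder's inequality again,
$$\sum_n\mathcal I_n\le\langle g_t^2R_t\rangle^{1/3}\langle\sqrt{g_t}R_t\rangle^{2/3}\le3.\tag{7}$$

**Step 3: amplitudes.** From now on, expectations are taken under $\mathsf Q$. The process
$$X_n(t)=p_n1_{n\in S_t}\exp\int_0^tr_n\rho_n\,ds$$
is a bounded martingale. It grows continuously until $n$ is deleted, and then jumps to $0$.

Let $\operatorname{kl}(m,z)=m\log(m/z)-m+z$, with $\operatorname{kl}(0,z)=z$. We claim that
$$\mathbb E\operatorname{kl}(Y_n,X_n(1))=\mathcal I_n.\tag{8}$$
The left side equals $p_n-\mathbb EY_n-\mathbb E[Y_n\log X_n(1)]$. Set
$$A_n=\int_{p_n}^1\mathbb E[1_{n\in S_t}(\rho_n-1)]\,dt.$$
Differentiating $t\,\mathsf Q(n\in S_t)$ on $[p_n,1]$ shows that $p_n-\mathbb EY_n=A_n$. On the event $Y_n=1$, we have $\log X_n(1)=\int_{p_n}^1(\rho_n-1)\,dt/t$. By (6), $M_n=1_{n\in S_t}[t-(1-t)(\rho_n-1)]$. Therefore
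$$\mathbb E[Y_n\log X_n(1)]=\int_{p_n}^1\mathbb E[M_n(\rho_n-1)]\,\frac{dt}{t}=A_n-\mathcal I_n,$$
which proves (8).

We freeze coordinate $n$ at the stopping time $\tau_n=\min\{1,\inf\{t:X_n(t)\ge4M_n(t)\}\}$. Let $Z_n(t)=X_n(\min(t,\tau_n))$. Since $M_n\le1$ and $X_n$ has no upward jumps, $Z_n\le4$. Put $z_n=X_n(\tau_n)$ and $m_n=M_n(\tau_n)$. Then either $m_n\le z_n/4$, or $\tau_n=1$ and $m_n=1$. Since $\operatorname{kl}$ is jointly convex, optional stopping and (8) give
$$\mathbb E\operatorname{kl}(m_n,z_n)\le\mathcal I_n.\tag{9}$$

**Step 4: the energy.** For $z\ge0$, let
$$d_n(z)=\int_{\alpha_nz}^{\alpha_n}(t-\alpha_nz)\kappa_n(t)\,dt .$$
Then $d_n''(z)=\alpha_n^2\kappa_n(\alpha_nz)$. For $z\le1$, the number $\lambda_0-d_n(z)$ is the $n$th term of $B_\kappa$ at $\alpha_nz$.

We have $d_n(z)\le\lambda_0(z-1)^2$. For $z\le1$, this is (2), applied on $[0,\alpha_n]$ to $\kappa_n$ and the constant $2\lambda_0/\alpha_n^2$. For $z\ge1$, it holds because $\kappa_n\le2\lambda_0/\alpha_n^2$ on $[\alpha_n,\infty)$.

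For $\boldsymbol\zeta\in[0,4]^I$, let $\mathbf x(\boldsymbol\zeta)$ be obtained from $\mathbf x$ by replacing $x_n$ with $\operatorname{sign}(x_n)\alpha_n\zeta_n$. Define
$$G(\boldsymbol\zeta)=H(\mathbf x(\boldsymbol\zeta))+\lambda_0\sharp I_1+\sum_n\big(\lambda_0-d_n(\zeta_n)\big).$$
By Assumption 2, $G$ is concave in each coordinate. The drift of $G(\mathbf Z(t))$ is thus
$$\sum_{n\in S_t,\ t<\tau_n}r_n\rho_n\big[G(\mathbf Z-Z_n\mathbf e_n)-G(\mathbf Z)+Z_n\partial_nG(\mathbf Z)\big]\le0 .$$
Hence $\mathbb EG(\mathbf z)\le G(\mathbf Z(0))=J_\kappa(\mathbf x)$.

Evaluate $P_{S_1}$, with $q=2$, at $\mathbf x(\mathbf z)$. Since $2\ell_n\alpha_n\le4\omega\lambda_0$,
$$V_2(S_1)\le G(\mathbf z)+\lambda_0\sum_n\Gamma_\omega(Y_n,z_n),\qquad\Gamma_\omega(m,z)=(z-1)^2+(1-m)(4\omega z-1).$$
The function $\Gamma_\omega$ is affine in $m$. Conditioning the $n$th term on $\mathcal F_{\tau_n}$ therefore gives
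$$\mathbb E_{\mathbf p}[gV_2]\le J_\kappa(\mathbf x)+\lambda_0\sum_n\mathbb E\,\Gamma_\omega(m_n,z_n).\tag{10}$$

**Step 5: a scalar inequality.** By (7), (9) and (10), it remains to check that $\Gamma_\omega\le(10\omega-3)\operatorname{kl}$ at every possible value $(m,z)$ of $(m_n,z_n)$.

If $m=1$ and $0<z\le4$, then $\Gamma_\omega=(z-1)^2$, and
$$\operatorname{kl}(1,z)=(z-1)^2\int_0^1\frac{s\,ds}{1+s(z-1)}\ge\frac{3-\log4}{9}(z-1)^2\ge\frac{(z-1)^2}{7}.$$

Otherwise, $m=rz$ with $0\le r\le1/4$ and $0\le z\le4$. Then
$$\operatorname{kl}(m,z)=z(r\log r-r+1)\ge\tfrac25z,\qquad\Gamma_1(m,z)=z\big[z(1-4r)+2+r\big]\le z(6-15r).$$
Consequently,
$$7\operatorname{kl}-\Gamma_1\ge z(1+8r+7r\log r)\ge z(1-7e^{-15/7})\ge0 .$$
Finally, $\Gamma_\omega\le\Gamma_1+4(\omega-1)z\le\big(7+10(\omega-1)\big)\operatorname{kl}$. ∎

### B.4 End of the proof

Since $J_\Phi\ge J_\kappa$, it suffices to treat $\Phi=B_\kappa$. Let $c>\max\{c_\Phi(\mathbf u,\mathbf u'),J_0(\mathbf u),J_0(\mathbf u')\}$. Lemma 1 gives points $\tilde{\mathbf u},\tilde{\mathbf u}'$ at which $J_0<c$, and they are joined by a path on which $J_\kappa<c$. Let $U,U'$ be their supports, so that $E(U),E(U')<c$.

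We first show that
$$\operatorname{mm}(E)\le c+(30\omega-9)\lambda_0.\tag{11}$$
We may assume $\operatorname{mm}(E)>c$. By Lemma 2, the family $\mathcal W=\{S:V_2(S)\ge\operatorname{mm}(E)\}$ meets every walk. It contains neither $U$ nor $U'$. The map $\mathbf x\mapsto\mathbf p$ of Lemma 4 sends our path to a path between the indicator vectors of $U$ and $U'$. Lemmas 3 and 4 then give a point $\mathbf x$ on our path and a density $g$ with
$$\operatorname{mm}(E)\le\mathbb E_{\mathbf p}[gV_2]\le J_\kappa(\mathbf x)+(30\omega-9)\lambda_0 .$$
This proves (11).

Now take an optimal walk for $E$. For each of its sets $S$, choose a minimizer $\mathbf x^S$ in the definition of $E(S)$. By convexity, $J_0\le E(S)+\lambda_0$ on the segment from $\mathbf x^S$ to $\mathbf x^{S+n}$. Likewise, $J_0<c$ on the segments from $\tilde{\mathbf u}$ to $\mathbf x^U$ and from $\tilde{\mathbf u}'$ to $\mathbf x^{U'}$. Joining these segments to the paths of Lemma 1 gives
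$$c_0(\mathbf u,\mathbf u')\le\max\{c,\operatorname{mm}(E)\}+\lambda_0\le c+(30\omega-8)\lambda_0 .\qquad∎$$

## Appendix C. Proof of Theorem 3

**A quadratic model.** Let $\lambda_0=1/2$, $d=N/2$ and $\eta=\varepsilon/5\le1/25$. Let $\mathbf A^0\ge0$ have the rows
$$\sqrt{4\eta/d}\,(\mathbf e_i+\mathbf e_{d+j})^T\quad(i,j\in[d]),\qquad\sqrt{1-4\eta}\,\mathbf e_n^T\quad(n\in[N]).$$
Its columns have unit norm and are linearly independent. Write $t_1,t_2$ for the means of the first and last $d$ coordinates of $\mathbf x$. We can choose $\mathbf y^0$ so that $\frac12\|\mathbf A^0\mathbf x-\mathbf y^0\|^2$ equals, up to a constant,
$$H_\infty(\mathbf x)=\tfrac12\|\mathbf x\|^2+d\big[4\eta t_1t_2-(1+3\eta)t_1-(1+\eta)t_2\big].$$
Note that $\nabla^2H_\infty\succeq(1-4\eta)\mathbf I$. Set $\mathbf u=(\mathbf 0,(1+\eta)\mathbf 1)$ and $\mathbf x^*=((1+3\eta)\mathbf 1,\mathbf 0)$.

**The instances.** Let $R$ be a large integer.

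- For LS, take $\mathbf A^0$, $\mathbf y^0$ and $\lambda_2=0$.
- For LR, repeat the $m$th row of $2\mathbf A^0/R$ exactly $R^2$ times. Give the label $1$ to $\lfloor(R^2+Ry_m^0)/2\rfloor$ copies and the label $0$ to the others. Take $\lambda_2=1/R$.
- For KL, take $\mathbf A=R\mathbf A^0$, $b=R^2$, $y_m=R^2+Ry_m^0$ and $\lambda_2=0$.

Subtract a constant so that $H(\mathbf 0)=0$. A Taylor expansion shows that, as $R\to\infty$, we have $L_n\to1$ and $H\to H_\infty$ in $C^2$ on bounded subsets of $\mathcal C^N$.

Fix a ball centred at $\mathbf 0$, with $\mathbf u$ and $\mathbf x^*$ in its interior, on whose boundary $H_\infty>0$. For large $R$, convexity gives $\langle\nabla H(\mathbf x),\mathbf x\rangle\ge H(\mathbf x)>0$ outside this ball, and $H$ is coercive.

**Proof of 1.** The function $\Phi_\varepsilon+\frac{1-\varepsilon}{2}\sum_nL_nx_n^2$ is convex, and $1-\varepsilon<1-4\eta$. So $J_{\Phi_\varepsilon}$ is strictly convex on the ball for large $R$. Every critical point satisfies $\langle\nabla H(\mathbf x),\mathbf x\rangle\le0$ and thus lies in the ball. Hence there is exactly one critical point, and it is the global minimizer.

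The gradient of $H_\infty$ at $\mathbf x^*$ vanishes on the first block and equals $-(1-3\eta-12\eta^2)$ on the second. As $R\to\infty$, the slope of the penalty at $0$ tends to $(1-5\eta)^{1/2}$, and $\alpha_n^+$ tends to $(1-5\eta)^{-1/2}$. For $\eta\le1/25$,
$$0<1-3\eta-12\eta^2<(1-5\eta)^{1/2},\qquad1+3\eta>(1-5\eta)^{-1/2}.$$

Let $\hat{\mathbf x}$ minimize $H$ among vectors supported on the first block. It tends to $\mathbf x^*$. By these strict inequalities, for large $R$ it is the critical point, and $J_{\Phi_\varepsilon}(\hat{\mathbf x})=J_0(\hat{\mathbf x})$. Since $J_{\Phi_\varepsilon}\le J_0$, it is also the unique global minimizer of $J_0$, and the relaxation is exact. By convexity, $J_{\Phi_\varepsilon}\le J_0(\mathbf u)$ on the segment from $\mathbf u$ to $\hat{\mathbf x}$.

**Proof of 2.** Condition (CC) at $\mathbf x=\mathbf 0$ forces $\psi_n''(t)\ge1-o(1)$ for all non-zero $t\in(\alpha_n^-,\alpha_n^+)$ with $|t|\le2$. Hence $|\alpha_n^\pm|<2$. By (2), the penalty $\Phi$ dominates a quadratic B-rex of curvature $1-o(1)$, where the error term does not depend on $\Phi$.

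The quadratic B-rex of curvature $1$ satisfies $t^2/2+\phi_n(t)\ge t$. On the ball, therefore,
$$J_\Phi(\mathbf x)\ge d\eta\,(4t_1t_2-3t_1-t_2)-o(1).$$
Every path from $\mathbf u$ to $\hat{\mathbf x}$ crosses the hyperplane $t_1=1/4$. There the right side equals $-\frac34d\eta-o(1)$. This lower bound also holds outside the ball, where $J_\Phi>0$.

On the other hand, $J_0(\mathbf u)\to-d\eta-d\eta^2/2$. For large $R$, the difference is at least $d\eta/4=\varepsilon N\lambda_0/20$. The lower bound on $\Delta_{\Phi_\varepsilon}$ follows because $c_0\ge c_\Phi$.

**The converse bound.** Let $\Phi_0$ be the quadratic B-rex with curvatures $L_n$. By concavity,
$$\Phi_\varepsilon(\mathbf x)=\Phi_0(\sqrt{1-\varepsilon}\,\mathbf x)\ge\sqrt{1-\varepsilon}\,\Phi_0(\mathbf x)\ge\Phi_0(\mathbf x)-\varepsilon N\lambda_0 .$$
Corollary 1, applied to $\Phi_0$, completes the proof. ∎

For LS, the function $J_{\Phi_0}$ equals $d\eta(4t_1t_2-3t_1-t_2)$ on $[0,1]^N$. The saddle point mentioned in Section 4 is $(\frac14\mathbf 1,\frac34\mathbf 1)$.
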